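# How Much Harder Is Reinforcement Learning under Local Privacy? The Minimax Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** In locally private reinforcement learning (RL), each episode belongs to a different user, and the learner receives only an $\varepsilon$-differentially private message about that user's trajectory. For tabular problems with $S$ states, $A$ actions, horizon $H$ and $K$ episodes, the standard upper and lower bounds on regret differ by polynomial factors in $S$, $A$ and $H$.

We close this gap. For $\varepsilon\le1$ and every $K$, the minimax regret is $\widetilde\Theta(\min\{HK,\,H^2S\sqrt{AK}/\varepsilon\})$. For general $\varepsilon$, privacy multiplies the number of episodes needed by $1+H/\varepsilon+SHe^\varepsilon/(e^\varepsilon-1)^2$. This factor is tight up to logarithms for $\varepsilon\le\ln S$, and for every $\varepsilon$ once $S\ge8\sqrt H$. Our algorithm runs in polynomial time and is model-free. Its analysis rests on a bound for how much the difference of two optimistic value functions can fluctuate along a trajectory.

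## 1 Introduction

RL is a natural model for personalized services such as treatment planning and recommendation, where a trajectory records sensitive facts about one person. Local differential privacy (LDP) protects such records without a trusted server: users randomize their own data before releasing them (Kasiviswanathan et al., 2011; Duchi et al., 2013).

Without privacy, the minimax regret of tabular RL is $\widetilde\Theta(\min\{HK,\sqrt{H^3SAK}\})$ (Domingues et al., 2021; Zhang et al., 2024). The corresponding question under LDP, raised by the work of Garcelon et al. (2021), involves three further difficulties. First, **the transition model is expensive to report**, because each of its entries receives noise. Second, **cheaper reports go stale**. A user can report Bellman errors for the current value function, but the learner cannot recompute them once that function changes. Third, **early-phase costs persist**. Privacy noise does not shrink on rarely visited states, so for every $K$ some region of the MDP may be barely resolved. This leads to our question:

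<p align="center"><b>Exactly how much regret does local privacy cost?</b></p>

Our answer is expressed through
$$\kappa:=1+\frac H\varepsilon+\frac{SH\,e^\varepsilon}{(e^\varepsilon-1)^2}.\tag{1}$$

- We bound the quadratic variation and the large upward jumps of a difference of optimistic value functions, under any policy (Section 3).
- We construct an unbiased $\varepsilon$-LDP randomizer with second moment $\widetilde O(\kappa)$ for unit vectors supported on a trajectory (Section 4).
- We give an algorithm, Dyadic Optimistic Value Estimation (DOVE), with regret $\widetilde O(\sqrt{\kappa H^3SAK})$ for every $\varepsilon$ and $K$ (Sections 5.1 and 5.2).
- We prove a lower bound that matches up to logarithms, except when $S<8\sqrt H$ and $\ln S<\varepsilon<H$ hold together (Section 5.3).

### 1.1 Related work

**Private RL.** Vietri et al. (2020) studied RL with a trusted server. Garcelon et al. (2021) introduced the local model. For $\varepsilon\le1$ and time-homogeneous transitions, they proved bounds of $\Omega(H\sqrt{SAK}/\varepsilon)$ and $\widetilde O(H^3S^2A\sqrt K/\varepsilon)$. Chowdhury and Zhou (2022) and Qiao and Wang (2023) obtain the latter privacy cost for step-dependent transitions, which is our setting. Our upper bound is smaller by a factor $HS\sqrt A$.

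Richard (2026) has recently improved the regret bounds for this problem. We had only an excerpt of that preprint, so we claim no priority for any single exponent. Our contribution is a pair of bounds that match in all parameters at once.

**Model-free RL.** Estimating differences of value functions is the basis of variance reduction (Sidford et al., 2018; Zhang et al., 2020; Li et al., 2021). With a generative model, Jin et al. (2024) keep these differences small by truncating updates, and a recent preprint (arXiv:2612.20059) obtains optimal model-free sample complexity. Our value functions may change at any speed, and we control the differences in the analysis.

**Techniques.** We use the decomposition of a reward into a potential term and a nonnegative advantage from inverse RL (Ng and Russell, 2000; Metelli et al., 2021), which Zhao et al. (2023) formalize as a *reward mapping*. Dyadic decomposition of time comes from private counting (Dwork et al., 2010; Chan et al., 2011), and Asi et al. (2021) apply it to gradient differences. The last step of our randomizer is the unary encoding of Wang et al. (2017). The lower bound combines the bandit argument of Auer et al. (2002) with score-function bounds in the style of Barnes et al. (2020) and Acharya et al. (2023).

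## 2 Preliminaries

**MDPs.** An episode starts from an unknown initial distribution and lasts $H$ steps. At a triple $x=(h,s,a)$, the environment draws a reward $\tilde r_h$ with mean $r(x)$ and a next state with law $P(\cdot\mid x)$. Both $r$ and $P$ are unknown. We write $x_h=(h,s_h,a_h)$ and $[PV](x)=\mathbb E[V_{h+1}(s_{h+1})\mid x_h=x]$.

**Values and visitation distributions.** Let $V^\pi$ be the value function of a policy $\pi$, let $V^\star$ be the optimal one, and let $d^\pi(x)=\mathbb P_\pi(x_h=x)$. A bar denotes the average over the initial state, so $\bar V=\mathbb E\,V_1(s_1)$.

**Normalization.** Theorems are stated for rewards in $[0,1]$. The algorithm and its analysis divide rewards by $H$, so that $\tilde r_h\in[0,1/H]$ and values lie in $[0,1]$. The notation $\widetilde O$ hides polylogarithmic factors in $S,A,H,K$.

### 2.1 Locally private reinforcement learning

In episode $k=0,\dots,K-1$, the learner chooses a policy $\pi^k$ and a randomizer $\mathcal Q_k$, using earlier messages and its own randomness. A new user runs $\pi^k$, obtains a trajectory $\xi$, and sends one message drawn from $\mathcal Q_k(\cdot\mid\xi)$. The protocol is **$\varepsilon$-LDP** if
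$$\mathcal Q_k(E\mid\xi)\le e^\varepsilon\,\mathcal Q_k(E\mid\xi')$$
for all trajectories $\xi,\xi'$ and all events $E$. This is the sequentially interactive model. The regret is $\mathrm{Reg}(K)=\sum_k(\bar V^\star-\bar V^{\pi^k})$.

## 3 Fluctuations of optimistic value functions

**Definition 1 (Upper potential).** A sequence of functions $V_h:\mathcal S\to[0,1]$ with $V_{H+1}=0$ is an *upper potential* if
$$r(x)=V_h(s)-[PV](x)-\Gamma^V(x)\quad\text{with }\Gamma^V(x)\ge0\text{ for all }x=(h,s,a).$$

Telescoping gives, for every Markov policy $\pi$,
$$\mathbb E_\pi\Big[\sum_{t\ge h}\Gamma^V(x_t)\,\Big|\,s_h=s\Big]=V_h(s)-V^\pi_h(s).\tag{2}$$
In particular $V\ge V^\star$.

Two upper potentials represent the same reward, so the drift of their difference is a difference of advantages. By (2), its total size is bounded independently of $H$. To state the consequences, define the *slice* at scale $u$ by
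$$\varphi_u(y):=\min\{(y-u)_+,\,u\}.$$

**Lemma 2 (Fluctuation bounds).** Let $V\ge V'$ be upper potentials, let $W=V-V'$, and let $\pi$ be a Markov policy.

(a) For all $u>0$, $h$ and $s$,
$$\mathbb E_\pi\Big[\sum_{t\ge h}\big(\varphi_u(W_{t+1}(s_{t+1}))-\varphi_u(W_t(s_t))\big)^2\,\Big|\,s_h=s\Big]\le4u.$$

(b) For $\gamma=2^{-q}$ with $q\ge1$,
$$\mathbb E_\pi\sum_{h=1}^H\big(W_{h+1}(s_{h+1})-2W_h(s_h)-\gamma/2\big)_+\le4q\,(\bar V-\bar V^\pi).$$

Part (a) allows a user to magnify a centered slice by $1/\sqrt u$ and still report all $H$ steps in a vector of nearly constant norm. Part (b) bounds the cost of failing to learn slices far above the current state's own level. The proof is in Appendix B.1.

## 4 A private randomizer for trajectories

### 4.1 Setting

Fix an integer $F\ge1$. A user holds at most $2FH$ *slots*. Slot $t$ has a private location $s_t\in\mathcal S$, a private value $z_t$, and a public cap $w_t\ge H^{-1/2}$. We require
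$$|z_t|\le w_t,\qquad\sum_tz_t^2\le1.\tag{3}$$
The learner wants to estimate $z_t\mathbf 1\{s_t=s\}$ for every pair $(t,s)$.

### 4.2 Algorithm and guarantee

Set
$$j=\min\Big\{H,\ \max\Big\{1,\Big\lfloor\frac{\varepsilon}{\ln(3SH)}\Big\rfloor\Big\}\Big\},\qquad\eta=\frac1{e^{\varepsilon/j}+1},\qquad\psi=1-2\eta,$$
and let $\Lambda=\{2^{-i}:0\le i\le\lceil\frac12\log_2H\rceil\}$. The *class* of slot $t$ is the least $\lambda\in\Lambda$ with $|z_t|\le\lambda$. Let $n_\lambda$ be the number of slots of class $\lambda$.

**Algorithm 1 (Randomizer).**

1. The learner draws $\lambda$ uniformly from $\Lambda$ and sets $\rho=\min\{\lambda^2/(8F),1/j\}$. It assigns each slot independently to at most one of $j$ groups, choosing each group with probability $\rho$. These choices are public.
2. For each group containing exactly one slot $t$ of class $\lambda$, the user *marks* the item $(t,s_t,\operatorname{sign}z_t)$ with probability $|z_t|/\big(2\lambda(1-\rho)^{n_\lambda-1}\big)$.
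3. For every item $(t,s,\pm)$, the user sends an independent bit $b(t,s,\pm)$. Its mean is $1/2$ if the item is marked and $\eta$ otherwise.
4. The learner outputs
$$\hat z(t,s)=\frac{4|\Lambda|\lambda}{j\rho\psi}\,\mathbf 1\{t\text{ is assigned},\ \lambda<2w_t\}\,\big(b(t,s,+)-b(t,s,-)\big).$$

**Proposition 3 (Guarantee for the randomizer).** Algorithm 1 is $\varepsilon$-LDP, and
$$\mathbb E\,\hat z(t,s)=z_t\mathbf 1\{s_t=s\},\qquad\mathbb E\|\hat z\|_2^2\le\bar\kappa,\qquad|\hat z(t,s)|\le\bar\kappa w_t,$$
where $\bar\kappa:=512F^2|\Lambda|^2(\eta SH+H/j)/\psi^2=\widetilde O(F^2\kappa)$.

The proof is in Appendix B.2.

## 5 Locally private RL in the online setting

### 5.1 Algorithm

By rounding up, assume $K=2^n$ with $n\ge1$. Let $\alpha=\sqrt{\kappa SAH/K}$. We assume $\alpha\le1$, since otherwise the trivial regret bound $HK$ suffices. Set
$$q=\lceil\log_2(2H/\alpha)\rceil,\quad\gamma=2^{-q},\quad F=nq+1,\quad R=68Fn,\quad\iota=\ln\big(4(n+1)qSAHK^4\big).$$

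DOVE maintains functions $V^0\ge V^1\ge\cdots\ge0$, starting from $V^0_h\equiv(H-h+1)/H$. For an interval of episodes $J=[k,k')$, write $W^J=V^k-V^{k'}$.

A *block* is a dyadic subinterval $\Pi$ of $[0,K)$ of length at least 2. Its left and right halves are $\Pi^-$ and $\Pi^+$. The binary expansion of $k$ gives
$$V^0-V^k=\sum_{\Pi:\,k\in\Pi^+}W^{\Pi^-},\tag{4}$$
a sum of at most $n$ terms.

We estimate the slices of these terms separately. A *stream* $f$ has a scale $u_f$, a lifetime $L_f$, and an observation $X^f_h\in[0,u_f]$ at each step.

- The reward stream has $u_f=1/H$, $L_f=[0,K)$ and $X_h^f=1/H-\tilde r_h$.
- For each block $\Pi$ and each $u\in\{2^{-1},\dots,2^{-q}\}$, there is a stream with $u_f=u$, $L_f=\Pi^+$ and $X_h^f=\varphi_u(W^{\Pi^-}_{h+1}(s_{h+1}))$.

At most $F$ streams are alive in any episode. Let $p_f(x)=\mathbb E[X_h^f\mid x_h=x]$, which is constant during $L_f$, and let $w_f=\max\{u_f,1/H\}^{1/2}$.

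For each pair $(f,x)$, the learner keeps a lower estimate $\ell_f(x)$ of $p_f(x)$, a step size $\Delta_f(x)$, and accumulators $Y_1,Y_2,\Psi$. Initially $\Delta_f(x)=\gamma$ and the others are zero. The estimates are updated by sign tests, so the learner never needs visit counts.

**Algorithm 2 (DOVE).** In episode $k$:

1. **Plan.** Let $Q^k(x)=\frac{H-h+1}H-\sum_{f\text{ alive}}\ell_f(x)$. Choose a deterministic policy $\pi^k$ that is greedy for $Q^k$, and set
$$V_h^{k+1}(s)=\min\big\{V_h^k(s),\ \big(\max_aQ^k(h,s,a)\big)_+\big\}.$$
2. **Report.** The user runs $\pi^k$. For each live $f$, each $i\in\{1,2\}$ and each $h$, the user forms a slot with location $s_h$, cap $w_f$ and value
$$z_{f,i,h}=\frac{X^f_h-\ell_f(x_h)-i\Delta_f(x_h)}{\sqrt{2Ru_f}}.$$
Let $\tau$ be the first $h$ with $\sum_{t\le h}\sum_{f,i}z_{f,i,t}^2>1/2$, or $H$ if there is none. The user sets all values with $h>\tau$ to zero and applies Algorithm 1.
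3. **Test.** For each live $f$ and each $x=(h,s,a)$, let $y_i=\mathbf 1\{\pi^k_h(s)=a\}\,\hat z((f,i,h),s)$. Add $y_i$ to $Y_i$ and $y_1^2+y_2^2$ to $\Psi$. With $T=3\sqrt{\iota\Psi}+2\iota\bar\kappa w_f$:
   - (*Raise*) If $Y_1>T$ and $\ell+\Delta\le u_f$, replace $(\ell,\Delta)$ by $(\ell+\Delta,2\Delta)$.
   - (*Halve*) Otherwise, if $Y_2<-T$ and $\Delta>\gamma$, replace $\Delta$ by $\Delta/2$.

   After either update, reset the three accumulators to zero.

### 5.2 Theoretical guarantee

**Theorem 4 (Regret of DOVE).** For every $\varepsilon>0$ and all $S,A,H,K$, DOVE is $\varepsilon$-LDP, and on every MDP
$$\mathbb E\,\mathrm{Reg}(K)\le\widetilde O\Big(\min\big\{HK,\sqrt{\kappa H^3SAK}\big\}\Big).$$
It stores $\widetilde O(SAH)$ numbers and performs $\widetilde O(SAH)$ operations per episode.

The proof is in Appendix C. For $\varepsilon\le1$ we have $\kappa\asymp SH/\varepsilon^2$, so the regret is $\widetilde O(H^2S\sqrt{AK}/\varepsilon)$.

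The main step is a choice made only in the analysis. For each pair $(f,x)$, we pay either for learning $p_f(x)$ or for ignoring it. Lemma C.4 chooses so that the learned pairs have total scale $\widetilde O(SAH)$, while the ignored pairs cost a small fraction of the total optimism gap.

**Result for large $\varepsilon$.** When $\varepsilon\ge H+\ln(SH)$, we have $\kappa=O(1)$. DOVE then attains the non-private minimax regret for every $K$ with $\widetilde O(SAH)$ memory. The regret-optimal model-free algorithms that we know of need a burn-in of at least $SA\,\mathrm{poly}(H)$ episodes, with a suboptimal power of $H$ (e.g., Li et al., 2021).

### 5.3 Lower bound

**Theorem 5 (Lower bound).** Let $S\ge4$, $A\ge2$, $H\ge2$, $K\ge1$ and $\varepsilon>0$, and put $\kappa_0=\kappa-H/\varepsilon$. Every $\varepsilon$-LDP protocol, even one using randomized history-dependent policies, satisfies on some MDP
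$$\mathbb E\,\mathrm{Reg}(K)\ge c\min\big\{HK,\sqrt{\kappa_0H^3SAK}\big\},$$
where $c>0$ is an absolute constant. If $S\ge8\sqrt H$, the same holds with $\kappa$ in place of $\kappa_0$.

The proof is in Appendix D. We have $\kappa\asymp\kappa_0$ when $\varepsilon\le\ln S$ or $\varepsilon\ge H$, so the two theorems give the following.

**Corollary 6 (Minimax regret).** Let $S\ge4$ and $A,H\ge2$. If $\varepsilon\le\ln S$, or $\varepsilon\ge H$, or $S\ge8\sqrt H$, the minimax regret is $\widetilde\Theta(\min\{HK,\sqrt{\kappa H^3SAK}\})$. In particular, for all $\varepsilon\le1$ it is
$$\widetilde\Theta\Big(\min\Big\{HK,\ \frac{H^2S\sqrt{AK}}{\varepsilon}\Big\}\Big).$$

## 6 Conclusion

In the high-privacy regime, local privacy multiplies the number of episodes needed for tabular RL by $\widetilde\Theta(SH/\varepsilon^2)$, and an efficient model-free algorithm achieves this. We have not optimized the logarithmic factors, which are large. The corner where $S<8\sqrt H$ and $\ln S<\varepsilon<H$ remains open. So do the exact rates for time-homogeneous transitions and for randomizers fixed in advance.

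## A Technical tools

Both lemmas are standard, and we include their short proofs.

**Lemma A.1 (Empirical Bernstein bound).** Let $(y_k)$ be an adapted sequence of at most $2^n$ variables with $|y_k|\le b$. Let $\mathbb E_k$ denote expectation given the past, and let $\Psi=\sum y_k^2$. With probability at least $1-2(n+1)e^{-\iota}$, where $\iota\ge1$,
$$\Big|\sum(y_k-\mathbb E_ky_k)\Big|\le3\sqrt{\iota\Psi}+2b\iota.$$

*Proof.* For $|v|\le1/2$ we have $e^{v-v^2}\le1+v$. Hence the partial products of $\exp(\lambda(y_k-\mathbb E_ky_k)-\lambda^2y_k^2)$ form a supermartingale when $|\lambda|\le1/(2b)$. By Markov's inequality and a union bound, the left side is at most $\lambda\Psi+\iota/\lambda$ for all $\lambda=2^{-i}/b$ with $1\le i\le n+1$. Let $\lambda^*=\sqrt{\iota/\Psi}\ge2^{-n/2}/b$. If $\lambda^*\ge1/(2b)$, take $\lambda=1/(2b)$. Otherwise take a grid point in $[\lambda^*/2,\lambda^*]$. ∎

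**Lemma A.2 (Khas'minskii's argument).** Let $\Xi_h\in[0,F]$ be adapted, and suppose that $\mathbb E[\sum_{t\ge h}\Xi_t\mid\text{history before step }h]\le4F$ for all $h$. Then $\mathbb P(\sum_h\Xi_h>9Fn)\le2^{-n}$.

*Proof.* Cut the sequence into segments, completing a segment as soon as its sum exceeds $8F$. Each segment sums to at most $9F$. By Markov's inequality, each is completed with conditional probability at most $1/2$. A total above $9Fn$ requires $n$ completed segments. ∎

## B Proofs for Sections 3 and 4

### B.1 Proof of Lemma 2

Let $\Phi$ be convex and differentiable on $[0,1]$ with $|\Phi'|\le L$, and let $D_\Phi(y',y)=\Phi(y')-\Phi(y)-\Phi'(y)(y'-y)$. Definition 1 gives
$$[PW](x)-W_h(s)=\Gamma^{V'}(x)-\Gamma^V(x).$$
The $\Phi$ terms telescope and $W_{H+1}=0$. So, conditionally on $s_h=s$,
$$\mathbb E_\pi\sum_{t\ge h}D_\Phi\big(W_{t+1}(s_{t+1}),W_t(s_t)\big)\le LW_h(s)+L\,\mathbb E_\pi\sum_{t\ge h}(\Gamma^V+\Gamma^{V'})(x_t)=2L\big(V_h(s)-V^\pi_h(s)\big),\tag{5}$$
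where the equality uses (2) for both potentials.

For (a), take $\Phi'=\varphi_u$ and $L=u$. Since $\varphi_u$ is nondecreasing and 1-Lipschitz, $D_\Phi(y',y)\ge\frac12(\varphi_u(y')-\varphi_u(y))^2$. Now use (5) and $V_h-V_h^\pi\le1$.

For (b), take $\Phi'(y)=\ln(y+\gamma/2)$ and $L=2q\ln2$. With $v=y+\gamma/2$ and $v'=y'+\gamma/2$,
$$D_\Phi(y',y)=v'\ln(v'/v)-v'+v\ge(\ln2)(v'-2v)_+.$$
The inequality holds because the middle expression is nonnegative and has slope at least $\ln2$ for $v'\ge2v$. Since $v'-2v=y'-2y-\gamma/2$, the claim follows from (5). ∎

### B.2 Proof of Proposition 3

By (3), $n_\lambda\le4/\lambda^2$ for every class except the smallest. For the smallest class, $n_\lambda\le2FH\le2F/\lambda^2$. Thus $n_\lambda\rho\le1/2$ in all cases, and the marking probability is at most one.

*Privacy.* At most $j$ items are marked. Marking an item multiplies the probability of a message by a factor in $[\frac1{2(1-\eta)},\frac1{2\eta}]$, an interval containing 1. The likelihood ratio between any two marked sets is therefore at most $((1-\eta)/\eta)^j=e^\varepsilon$. The same bound holds for mixtures of marked sets.

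*Mean.* Given $\lambda$, a slot of class $\lambda$ is marked with probability exactly $j\rho|z_t|/(2\lambda)$, and other slots are never marked. A slot of class $\lambda$ satisfies $\lambda<2w_t$. The bit difference at $(t,s)$ has mean $(\psi/2)\operatorname{sign}z_t$ if slot $t$ is marked at $s$, and mean zero otherwise. Multiplying by the decoding coefficient and by the probability $1/|\Lambda|$ of the right class gives $z_t\mathbf 1\{s_t=s\}$.

*Second moment.* Given $\lambda$, the expected number of nonzero outputs is at most $j\rho\,(2\eta\cdot2FHS+n_\lambda/2)$. Also $\lambda^2/(j\rho)=\max\{8F/j,\lambda^2\}$. This quantity is at most $8F$, and its product with $n_\lambda$ is at most $16F^2H/j$. Hence
$$\mathbb E\|\hat z\|_2^2\le\frac{16|\Lambda|^2}{\psi^2}\big(32F^2\eta SH+8F^2H/j\big)\le\bar\kappa.$$

*Magnitude.* A nonzero output has absolute value $(4|\Lambda|/\psi)\max\{8F/(j\lambda),\lambda\}$. Here $1/\lambda\le2\sqrt H\le2Hw_t$ and $\lambda<2w_t$. So it is at most $64F|\Lambda|Hw_t/(j\psi)\le\bar\kappa w_t$.

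*Size of $\bar\kappa$.* We have $\psi=\tanh(\varepsilon/2j)$. If $\varepsilon\le1$, then $j=1$ and $\psi\ge\varepsilon/3$, so $\bar\kappa=\widetilde O(F^2SH/\varepsilon^2)$. If $\varepsilon>1$, then $\psi\ge1/3$ and $H/j\le1+2H\ln(3SH)/\varepsilon$. Moreover, $\eta\le e^{-\varepsilon}$ when $j=1$, and $\eta SH\le1$ when $j>1$. ∎

## C Proofs for Section 5.2

The update rules always maintain $0\le\ell_f\le u_f$ and $\gamma\le\Delta_f\le2u_f$. Thus $z_{f,i,h}^2\le25u_f/(2R)\le w_f^2$, and one step contributes at most $25F/R\le1/2$ to the squared norm. Every report therefore satisfies (3), and privacy follows from Proposition 3.

The learner stores only the live streams and the $O(n)$ functions $V^{k'}$ whose index is obtained by zeroing the lowest bits of $k$. This gives the time and memory bounds.

### C.1 Some lemmas

Given the history before episode $k$, define
$$\tilde d_k(x)=\mathbb P(x_h=x,\ \tau\ge h)\le d^{\pi^k}(x),\qquad\mu_x(J)=\sum_{k\in J}d^{\pi^k}(x).$$
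Using the values at the start of episode $k$, let $e^k_f=p_f-\ell_f$ and $c^k_f=e^k_f+\Delta_f$. The event $\{\tau\ge h\}$ is determined before step $h$. Proposition 3 then gives
$$\mathbb E_k\,y_i=\frac{\tilde d_k(x)\,\big(e^k_f(x)-i\Delta_f(x)\big)}{\sqrt{2Ru_f}}.\tag{6}$$

**Lemma C.1 (Concentration event).** With probability at least $1-1/K$, the following event $\mathcal E$ holds. For every $f$, $x$, $i$ and every interval of episodes in $L_f$,
$$\Big|\sum(y_i-\mathbb E_ky_i)\Big|\le3\sqrt{\iota\sum(y_1^2+y_2^2)}+2\iota\bar\kappa w_f.$$

*Proof.* Apply Lemma A.1 with $b=\bar\kappa w_f$. Take a union bound over at most $Kq$ streams, $SAH$ triples, two indices and $K^2$ intervals. ∎

**Lemma C.2 (Cost of one estimate).** On $\mathcal E$, we always have $e^k_f\ge0$. Moreover, $\mathrm{Cost}(f,x):=\sum_{k\in L_f}\tilde d_k(x)c^k_f(x)$ satisfies both
$$\mathrm{Cost}(f,x)\le\big(3p_f(x)+2\gamma\big)\mu_x(L_f),\tag{7}$$
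$$\mathrm{Cost}(f,x)\le B\Big(\sqrt{u_f\Psi_{f,x}}+\frac{2\bar\kappa u_f}{\sqrt\alpha}\Big)+2\gamma\mu_x(L_f).\tag{8}$$
Here $B=220\sqrt{2R}\,q\iota$, and $\Psi_{f,x}$ is the sum of $y_1^2+y_2^2$ over $L_f$.

*Proof.* We drop $f$ and $x$ from the notation. Call the period between two resets a *stage*. The quantities $e$, $\Delta$ and $c$ are constant within a stage. By (6) and $\mathcal E$, $Y_1>T$ implies $e>\Delta$, and $Y_2<-T$ implies $e<2\Delta$.

Consequently $e$ stays nonnegative, and $Y_1>T$ always causes a raise because $\ell+\Delta<p\le u$. Also $\Delta\le\max\{2p,\gamma\}$ at all times, which proves (7).

Next we count stages. There are at most $q$ raises before the first halving, since each doubles $\Delta$ and requires $\Delta<1$. From the first halving on, $e<4\Delta$. Each later raise therefore multiplies $e$ by at most $3/4$, and it requires $e>\gamma$. There are at most $1+2.41q$ such raises. Halvings cannot outnumber raises, so there are at most $10q$ stages.

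Fix a stage, let $T$ be its final threshold, and put $\beta=T\sqrt{2Ru}$. Let $N$ be the sum of $\tilde d_k(x)$ over all its episodes except the last. No update occurred in those episodes, so
$$N(e-\Delta)\le2\beta,\qquad\text{and}\qquad N(2\Delta-e)\le2\beta\ \text{ if }\Delta>\gamma.$$
If $\Delta>\gamma$, write $c=3(e-\Delta)+2(2\Delta-e)$. If $\Delta=\gamma$, write $c=(e-\Delta)+2\gamma$. In both cases $Nc\le10\beta+2\gamma N$. The last episode adds at most $3u\le\beta$.

Summing over stages with Cauchy–Schwarz gives
$$\mathrm{Cost}\le11\sqrt{2Ru}\Big(3\sqrt{10q\iota\Psi_{f,x}}+20q\iota\bar\kappa w\Big)+2\gamma\mu_x(L_f).$$
Finally, $u\ge\gamma>\alpha/(4H)$ implies $w\sqrt u\le2u/\sqrt\alpha$, which proves (8). ∎

Define the optimism gaps $g_k=\bar V^k-\bar V^{\pi^k}$ and their sum $G=\sum_kg_k$.

**Lemma C.3 (Performance decomposition).** On $\mathcal E$, every $V^k$ is an upper potential, and
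$$G\le2\sum_{f,x}\mathrm{Cost}(f,x)+n\gamma HK+SH+1.$$

*Proof.* For $y\in[0,1]$, the slices sum to $(y-\gamma)_+$. With (4), this gives
$$0\le Q^k(x)-r(x)-[PV^k](x)\le\sum_{f\text{ alive}}e^k_f(x)+n\gamma.\tag{9}$$
The function $V^0$ is an upper potential. If $V^k$ is one, then (9) shows that $V^{k+1}_h(s)\ge r(x)+[PV^k](x)\ge r(x)+[PV^{k+1}](x)$ for every action. So $V^{k+1}$ is one as well.

Fix an episode $k$ and a history on which these properties and $e_f^k\ge0$ hold. Put $C_k=\sum_{f\text{ alive}}\sum_x\tilde d_k(x)c^k_f(x)$. We first show that
$$\mathbb P(\tau<H)\le1/K+C_k.\tag{10}$$

Let $\Xi_h=\sum_f(X^f_h-p_f(x_h))^2/u_f\in[0,F]$. A variance is at most the second moment about any other center. So, by Lemma 2(a), each slice stream contributes at most 4 to the expected remaining sum of the $\Xi_h$. The reward stream contributes at most 1. Lemma A.2 gives $\mathbb P(\sum_h\Xi_h>9Fn)\le1/K$.

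Since $|e_f-i\Delta_f|\le\min\{2c_f,4u_f\}$, we have
$$2R\sum_{f,i}z_{f,i,h}^2\le4\Xi_h+32\sum_fc^k_f(x_h).$$
If $\tau<H$, the left side summed over $h\le\tau$ exceeds $R=68Fn$. Then either $\sum_h\Xi_h>9Fn$ or $\sum_{h\le\tau}\sum_fc_f^k(x_h)>1$. The latter sum has mean $C_k$, so Markov's inequality proves (10).

For the action chosen by $\pi^k$, we have $V^{k+1}_h(s)\le Q^k(x)$. Hence, by (9),
$$\Gamma^{V^k}(x)\le\sum_fe^k_f(x)+n\gamma+(V^k_h-V^{k+1}_h)(s).$$
Apply (2) and split the sum at $\tau$. By (2) again, the steps after $\tau$ contribute at most $\mathbb P(\tau<H)$. Thus
$$g_k\le2C_k+n\gamma H+\frac1K+\sum_{h,s}(V^k_h-V^{k+1}_h)(s).$$
Sum over $k$. The last term telescopes to at most $SH$. ∎

**Lemma C.4 (Choosing the estimates to pay for).** Let $M=96qn^2$. On $\mathcal E$, there is a set $\mathcal K$ of pairs $(f,x)$ such that
$$\sum_{(f,x)\in\mathcal K}u_f\le U:=19Mn^2SAH,\qquad\sum_{(f,x)\notin\mathcal K}\mu_x(L_f)\,p_f(x)\le\frac G{12}.$$

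*Proof.* The argument is deterministic, and $\mathcal K$ may depend on the whole run.

**Step 1: Construct $\mathcal K$.** Call a block *late* if it does not contain episode 0. Fix $x=(h,s,a)$. The *host* of a block $\Pi$ is the smallest late block $J\supseteq\Pi$ with $\mu_x(J)\ge M\mu_x(\Pi)$, if one exists. Set $\theta_\Pi=4W^J_h(s)$ if $\Pi$ has host $J$, and $\theta_\Pi=1$ if it has no host.

Put $(f,x)$ in $\mathcal K$ if $f$ is the reward stream, or if $f$ belongs to a block $\Pi$ and $u_f<\theta_\Pi$.

**Step 2: Bound the total scale.** Consider the blocks $\Pi$ of one fixed length. If $J\ne\Pi$ hosts $\Pi$, minimality implies that $\Pi$ carries more than a $1/M$ fraction of the $\mu_x$-mass of the half of $J$ that contains it. So $J$ hosts at most $2M$ of these blocks.

Similarly, a late block without a host carries more than a $1/M$ fraction of the mass of the interval $[2^i,2^{i+1})$ that contains it. Counting also the block that contains 0, at most $nM$ blocks have no host.

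Blocks of equal length are disjoint, so $\sum_JW^J_h(s)\le n$. Therefore
$$\sum_\Pi\theta_\Pi\le8Mn+nM=9Mn.$$
The scales below $\theta_\Pi$ sum to at most $2\theta_\Pi$. Summing over the $n$ lengths and the $SAH$ triples, and adding the reward stream, proves the first claim.

**Step 3: Charge ignored slices to hosts.** Define
$$\mathrm{Up}_J(x)=\mathbb E\Big[\big(W^J_{h+1}(s_{h+1})-2W^J_h(s)-\gamma/2\big)_+\,\Big|\,x_h=x\Big].$$
A block without a host has no ignored slices. If $\Pi$ has host $J$, every ignored scale is at least $\max\{\theta_\Pi,\gamma\}\ge2W^J_h(s)+\gamma/2$. So its ignored slices at a next state $s'$ sum to at most
$$\big(W^{\Pi^-}_{h+1}(s')-2W^J_h(s)-\gamma/2\big)_+.$$

For blocks of one length hosted by $J$, the nonnegative functions $W^{\Pi^-}$ sum to at most $W^J$. The map $y\mapsto(y-b)_+$ is superadditive on $y\ge0$ when $b\ge0$, and $\mu_x(\Pi^+)\le\mu_x(J)/M$. Summing over the $n$ lengths gives
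$$\sum_{(f,x)\notin\mathcal K}\mu_x(L_f)p_f(x)\le\frac nM\sum_{J\text{ late}}\sum_x\mu_x(J)\,\mathrm{Up}_J(x).\tag{11}$$

**Step 4: Apply the fluctuation bound.** Let the late block $J$ start at episode $k_0$, and let $J'=[k_0-|J|,k_0)$. Since $J$ is late, $J'\subseteq[0,K)$. For $k'\in J'$ we have $\bar V^{k_0}-\bar V^\star\le g_{k'}$. For $k\in J$ we have $\bar V^\star-\bar V^{\pi^k}\le g_k$. Applying Lemma 2(b) to each policy $\pi^k$ with $k\in J$ gives
$$\sum_x\mu_x(J)\mathrm{Up}_J(x)\le4q\sum_{k\in J}(\bar V^{k_0}-\bar V^{\pi^k})\le4q\sum_{k\in J'\cup J}g_k.$$
The sum over all late $J$ is at most $8qnG$. Hence (11) is at most $8qn^2G/M=G/12$. ∎

### C.2 Proof of Theorem 4

On $\mathcal E$, use (8) for pairs in $\mathcal K$ and (7) for the others. We have $\sum_{f,x}\mu_x(L_f)\le FHK$. Each decoded coordinate is credited to exactly one action, so
$$\sum_{f,x}\Psi_{f,x}=\sum_k\|\hat z_k\|_2^2=:\Psi_{\rm tot}.$$
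Lemma C.4 and Cauchy–Schwarz give
$$\sum_{f,x}\mathrm{Cost}(f,x)\le B\sqrt{U\Psi_{\rm tot}}+\frac{2B\bar\kappa U}{\sqrt\alpha}+\frac G4+2F\gamma HK.$$
Substituting into Lemma C.3 and rearranging,
$$G\le4B\sqrt{U\Psi_{\rm tot}}+\frac{8B\bar\kappa U}{\sqrt\alpha}+(8F+2n)\gamma HK+2SH+2.$$

Proposition 3 gives $\mathbb E\Psi_{\rm tot}\le\bar\kappa K$. Recall that $\kappa SAH=\alpha^2K$, $\gamma H\le\alpha/2$ and $\alpha\le1$, and that $B,F,M,n$ are polylogarithmic. By Jensen's inequality, $\mathbb E[G\mathbf 1_{\mathcal E}]=\widetilde O(\alpha K)$.

The normalized regret is at most $G$ on $\mathcal E$, because $V^k\ge V^\star$. The complement of $\mathcal E$ contributes at most 1 in expectation. Multiplying by $H$ gives $\widetilde O(H\alpha K)=\widetilde O(\sqrt{\kappa H^3SAK})$. ∎

## D Lower bound

In this appendix, rewards lie in $[0,1]$.

### D.1 An information bound

Both hard families have the following form. There is a set $\mathcal C$ of $D$ *decision points* $c=(h,s)$, a parameter $\theta\in\{0,1,\dots,A\}^{\mathcal C}$, and a bias $\delta\le1/4$. Playing $a\in\{1,\dots,A\}$ at $c$ tosses a coin $\sigma\in\{\pm1\}$ with
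$$\mathbb P(\sigma=1)=\tfrac12+\delta\,\mathbf 1\{a=\theta_c\}.$$
The next state reveals the coin. Nothing else depends on $\theta$ or on the actions.

Under $\theta=0$, let $d(c)$ be the probability of visiting $c$, which does not depend on the policy. Let $d^\pi(c,a)$ be the probability, also under $\theta=0$, of visiting $c$ and playing $a$. Define
$$d_{\rm tot}=\sum_cd(c),\qquad\mathrm{err}(\theta,\pi)=\sum_{c:\,\theta_c\ne0}\big(d(c)-d^\pi(c,\theta_c)\big).$$

Let $\zeta_{c,a}$ equal the coin at $c$ if $a$ is played there, and zero otherwise. Let $I>0$ be an upper bound on
$$\mathbb E\sum_{c:\,\theta_c=0}\ \sum_a\big(\mathbb E[\zeta_{c,a}\mid Y]\big)^2$$
over all $\theta$, all policies and all $\varepsilon$-LDP messages $Y$ about one episode.

**Lemma D.1.** Draw the $\theta_c$ independently, equal to 0 with probability $1/2$ and uniform on $\{1,\dots,A\}$ otherwise. Suppose that $\max_cd(c)\le2d_{\rm tot}/D$ and $\delta\le\frac1{16}\sqrt{DA/(KI)}$. Then every $\varepsilon$-LDP protocol has
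$$\frac1K\sum_k\mathbb E\,\mathrm{err}(\theta,\pi^k)\ge\frac{d_{\rm tot}}8.$$

*Proof.* Let $\mathbb P_{c\to a}$ be the law of the transcript when $\theta_c$ is replaced by $a$. Changing $\theta_c$ from 0 to $a$ multiplies the likelihood of a trajectory by $1+2\delta\zeta_{c,a}$. It therefore multiplies the likelihood of a message by $1+2\delta\,\mathbb E[\zeta_{c,a}\mid Y]$.

We use $-\ln(1+v)\le-v+v^2$ for $|v|\le1/2$, the chain rule, and $\mathbb P(\theta_c=0)=1/2$. These give
$$\sum_c\sum_{a=1}^A\mathbb E_\theta\,\mathrm{KL}(\mathbb P_{c\to0}\,\|\,\mathbb P_{c\to a})\le8\delta^2KI.$$
Let $t_c=\frac1A\sum_a\mathbb E_\theta\mathrm{TV}(\mathbb P_{c\to0},\mathbb P_{c\to a})$. By Pinsker's and Jensen's inequalities,
$$\frac1D\sum_ct_c\le2\delta\sqrt{\frac{KI}{DA}}\le\frac18.$$

The statistics $\frac1K\sum_kd^{\pi^k}(c,a)$ are nonnegative and sum over $a$ to $d(c)$. The expected average error is thus at least
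$$\frac12\sum_cd(c)\Big(1-\frac1A-t_c\Big)\ge\frac{d_{\rm tot}}4-\frac{d_{\rm tot}}8.\qquad∎$$

**Lemma D.2.** One may always take $I=2\varepsilon$. If each episode visits exactly one decision point, uniformly at random, one may take $I=\min\{1,(e^\varepsilon-1)^2/(e^\varepsilon D)\}$.

*Proof.* Given $Y$, the law of the trajectory has a density $\varrho\in[e^{-\varepsilon},e^\varepsilon]$ with respect to its unconditional law.

The coins at points with $\theta_c=0$ are fair, and each point is visited at most once. So for every unit vector $v$ supported on these coordinates, the exponential supermartingale gives $\mathbb E\,e^{\lambda\langle v,\zeta\rangle}\le e^{\lambda^2/2}$. By Jensen's inequality,
$$\lambda\langle v,\mathbb E[\zeta\mid Y]\rangle\le\varepsilon+\lambda^2/2.$$
Optimizing over $\lambda$ and $v$ proves the first claim.

In the second case $\|\zeta\|_2\le1$, which gives the bound 1. The relevant $\zeta_{c,a}$ are also centered and orthogonal, with second moments at most $1/D$. Bessel's inequality gives
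$$\sum(\mathbb E[\varrho\,\zeta_{c,a}])^2\le\frac{\mathrm{Var}(\varrho)}D\le\frac{(e^\varepsilon-1)(1-e^{-\varepsilon})}D.\qquad∎$$

### D.2 Hard instance construction

Let $h_0=\lfloor H/2\rfloor\ge H/3$.

**Family I: one decision per episode.** There is a waiting state, a good and a bad absorbing state, and $S-3$ context states. The decision points are the context states at steps $h\le h_0$, so $D=(S-3)h_0\ge SH/12$.

At step $h\le h_0$, a user who has not yet met a decision point is in a uniform context with probability $1/(h_0-h+1)$, and in the waiting state otherwise. Each episode therefore visits exactly one decision point, uniformly at random. The outcome $\sigma=1$ leads to the good state and $\sigma=-1$ to the bad one. The reward is 1 in the good state at steps $h>h_0$, and 0 elsewhere.

**Family II: many decisions per episode.** Assume $S\ge8\sqrt H$, and let $m=\lceil8\sqrt{h_0}\rceil+1$, so that $m+1\le S$. A state consists of a counter in $\{0,\dots,m\}$ and one of $S'=\lfloor S/(m+1)\rfloor$ contexts. Any remaining states are unused.

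The context is redrawn uniformly at every step. The counter starts uniformly in $\{1,\dots,m-1\}$. At steps $h\le h_0$, states with an interior counter are decision points, and the counter moves by $\sigma$. In all other cases the counter stays fixed. The reward is the counter divided by $m$ at steps $h>h_0$, and 0 before. Here $D=h_0(m-1)S'\ge SH/8$.

### D.3 Proof of Theorem 5

**Family I.** We have $d(c)=1/D$ and $d_{\rm tot}=1$, and the suboptimality of $\pi$ equals $(H-h_0)\,\delta\,\mathrm{err}(\theta,\pi)$. Take
$$\delta=\min\Big\{\frac14,\ \frac1{16}\sqrt{\frac{DA}K\max\Big\{1,\frac{De^\varepsilon}{(e^\varepsilon-1)^2}\Big\}}\Big\}.$$
By Lemmas D.1 and D.2, the regret averaged over $\theta$ is at least $HK\delta/16$. Since $D\ge SH/12$, this proves the bound with $\kappa_0$.

**Family II.** Under $\theta=0$, the counter is a symmetric random walk absorbed at 0 and $m$. Each interior value has probability at most $1/(m-1)$ at every step, so $d(c)\le h_0/D$.

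By Doob's inequality, the maximal absolute displacement of a free walk over $h_0$ steps has mean at most $2\sqrt{h_0}$. The start is uniform, so absorption has probability at most $4\sqrt{h_0}/(m-1)\le1/2$. Hence $d_{\rm tot}\ge h_0/2$. Take
$$\delta=\min\Big\{\frac1{100\sqrt{h_0}},\ \frac1{16}\sqrt{\frac{DA}{2K\varepsilon}}\Big\}.$$
By Lemmas D.1 and D.2, the expected average error is at least $h_0/16$.

Let $N\in[0,h_0]$ count the visited decision points $c$ at which the action $\theta_c$ is played. The value of $\pi$ is
$$\frac{H-h_0}m\Big(\frac m2+2\delta\,\mathbb E_{\theta,\pi}N\Big).$$
For any policy, the trajectory laws under 0 and $\theta$ have KL divergence at most $4\delta^2h_0$. Their total variation distance is then at most $\delta\sqrt{2h_0}\le1/64$.

Compare $\pi$ with a policy that plays $\theta_c$ whenever $\theta_c\ne0$. Under the dynamics of parameter 0, their expectations of $N$ differ by exactly $\mathrm{err}(\theta,\pi)$. Under $\theta$, they therefore differ by at least $\mathrm{err}(\theta,\pi)-h_0/32$. The regret averaged over $\theta$ is at least
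$$K\cdot\frac{H-h_0}m\cdot2\delta\cdot\frac{h_0}{32}\ \ge\ c'\min\Big\{HK,\ \sqrt{\frac H\varepsilon\cdot H^3SAK}\Big\}$$
for an absolute constant $c'>0$. Since $\kappa=\kappa_0+H/\varepsilon$, choosing the harder of the two families completes the proof. ∎
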